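# An Adaptive Divide and Conquer Framework for Graph Clustering with Heterogeneous Edge Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide and conquer makes graph clustering parallel, but at a price: when the graph is split into $m$ parts, the guarantee of Yang and Xu (2015) needs clusters that are $\sqrt m$ times larger. We remove this loss by choosing the subgraphs adaptively over several rounds. We work in the generalized stochastic blockmodel, where edges are independent and have unknown probabilities that are at least $p$ inside clusters and at most $q$ elsewhere. Given $p$ and $q$, our framework exactly recovers, with high probability, all clusters of size at least $K$ whenever $(p-q)/\sqrt{p(1-q)}\ge c\max\{\sqrt n/K,\sqrt{\log n/K}\}$. This condition does not involve the number of machines, the outliers or the sizes of the other clusters. The depth is a large fixed power of $\log n/(p-q)$. Up to such a factor, the total work is $(n/K)^{2\omega}+n^2/K$, where $\omega$ is an admissible matrix multiplication exponent. For constant $p>q$, clusters of size a large constant times $\sqrt n$ are thus found in polylogarithmic parallel time with $\tilde O(n^\omega)$ work.

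## 1. Introduction

Graph clustering looks for groups of nodes that are linked to each other more often than to the rest of a network. Its usual benchmark is the stochastic block model, which has one edge probability $p$ inside clusters and another, $q$, between them. The generalized stochastic blockmodel (GSBM) of Chen et al. (2014) treats $p$ and $q$ as bounds only. Every pair of nodes may have its own probability, and some nodes may belong to no cluster.

Convex relaxations tolerate this heterogeneity and recover clusters of size about $\sqrt n$ (Feige & Krauthgamer, 2000; Chen et al., 2014). Later work sharpened the conditions (Chen & Xu, 2016) or allowed small clusters to be present (Ailon et al., 2013). Zurek & Chen (2024) need no gap between large and small sizes, provided that the probabilities inside small clusters equal $p$. All these methods solve a semidefinite program with about $n^2$ constraints.

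The faster methods that reach the same scale assume homogeneous probabilities. They include message passing (Deshpande & Montanari, 2015), the spectral method of Mukherjee et al. (2023), and the parallel algorithms of Li et al. (2023) for equal-sized clusters. Their analyses do not cover the GSBM, whose mean matrix can have about $(n/K)^2$ spurious eigenvalues as large as that of a cluster of size $K$. The nearly linear time robust algorithm of Hopkins et al. (2026) concerns partial recovery of two communities.

A third approach runs an expensive algorithm on sampled subgraphs (Yang & Xu, 2015; Rahmani et al., 2018; Mukherjee et al., 2021). The main theorem of Yang & Xu holds in the GSBM, but it assumes that the chosen algorithm succeeds on a random $1/m$ fraction of the nodes. With the convex program of Chen et al. (2014), their condition becomes

$$p-q\ \ge\ \max\Big\{c\,\frac{\sqrt{p(1-q)\,mn\log n}}{K},\ c'\sqrt{\frac{m\log n}{K}}\Big\},\tag{1}$$

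and the cost is of order $n^3/m^2$. When $K$ is within polylogarithmic factors of $\sqrt n$, this forces $m$ to be polylogarithmic, and the cost stays nearly cubic.

This paper removes that assumption. Our framework learns which nodes to put together, so that a cluster becomes prominent in some very small subgraph. Both factors $\sqrt m$ in (1) disappear, as does the factor $\sqrt{\log n}$ in its first term. The only expensive operation on large matrices is multiplication. For constant $p>q$ we obtain polylogarithmic depth and $\tilde O(n^\omega)$ work at cluster size $O(\sqrt n)$. To our knowledge neither bound was known in the GSBM, even for one planted clique.

The result has three limitations. The bounds $p,q$ must be known. The probabilities must be fixed before the edges are drawn, as in the GSBM, so an adversary who sees the graph is not covered. Finally, the cost contains a large power of $\log n/(p-q)$. Recovery holds for all $p>q$, but the speedup is asymptotic and requires $p-q\ge n^{-\epsilon}$ for a small constant $\epsilon$. We report no experiments.

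**Notations.** We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $J$ for the all-ones matrix, and $\mathbf 1_T$ for the indicator vector of $T$. The operations $M\circ M'$, $\max(M,M')$ and $M_+=\max(M,0)$ are entrywise. The Laplacian of a symmetric matrix is $\mathcal L(M)=\mathrm{Diag}(M\mathbf 1)-M$. The *energy* of a row is the sum of its squared entries. We let $\omega$ be any number such that $N\times N$ matrices can be multiplied with $O(N^\omega)$ operations in depth $O(\log N)$. One can take $\omega=2.38$ (Coppersmith & Winograd, 1990), and a recent preprint bounds the exponent by $9/4$ (OpenAI, 2026). The notation $\tilde O$ hides powers of $\log n$.

## 2. Adaptive Divide and Conquer for Graph Clustering

### 2.1. Generalized Stochastic Blockmodel

The nodes $[n]$ are partitioned into clusters of arbitrary sizes, and an outlier counts as a cluster of size one. A pair $(i,j)$ is *inner* if $i$ and $j$ lie in one cluster, which includes the case $i=j$. Otherwise it is a *cross* pair. Let $Y^*$ be the indicator matrix of the inner pairs.

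The adjacency matrix $A$ has independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i\le j$, with $P_{ii}=1$. We assume only that $P_{ij}\ge p$ on inner pairs and $P_{ij}\le q$ on cross pairs, where $0\le q<p\le1$. Put

$$\gamma=p-q,\qquad \beta=p(1-q)/\gamma^2 .$$

Both $p$ and $1-q$ are at least $\gamma$, and one of them is at least $1/2$. Hence $1\le\beta\le\gamma^{-2}$ and $1/\gamma\le2\beta$.

**Definition 1 (View).** *A random symmetric matrix $Y$ is a $(v,a)$-view, where $v,a\ge1$, if on some extension of the probability space $Y=Y^*+\Delta+E$, where*

1. *$\Delta_{ij}\ge0$ on inner pairs and $\Delta_{ij}\le0$ on cross pairs;*
2. *$E$ is symmetric, and its entries with $i\le j$ are independent, centered and of variance at most $v$;*
3. *$|Y_{ij}|\le a$ and $|E_{ij}|\le a$ for all $i,j$.*

The matrix $\bar A=(A-qJ)/\gamma$ is a $(\beta,1/\gamma)$-view. To see this, couple each $A_{ij}$ monotonically with a Bernoulli variable $A'_{ij}$ of mean $p$ on inner pairs and $q$ on cross pairs. Then take $\Delta=(A-A')/\gamma$ and $E=(A'-\mathbb EA')/\gamma$.

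### 2.2. Intuition

A uniform split shrinks each cluster by a factor $m$ and the spectral noise by only $\sqrt m$. This is the source of the loss in (1). We instead draw subgraphs according to a nonnegative weight matrix $Z$, initially $J$, for which we maintain two properties. Every row has energy at most $D$, where $D$ decreases geometrically. Every subset $T$ of a cluster satisfies

$$\mathbf 1_T^\top Z\,\mathbf 1_T\ \ge\ |T|^2-\ell\,|T|,\tag{2}$$

where $\ell=O(\sqrt{\beta n})$. Once $D\le1/4$, the two properties force $|T|\le2\ell$. All large clusters must therefore have left the process by then.

To lower the energy, we multiply $Z$ entrywise by a view. Apart from noise of spectral norm $O(\sqrt{vD})$, cross entries become nonpositive and inner entries do not decrease. We do not know the noise. However, subtracting *any* matrix of that spectral norm adds only $O(\sqrt{vD})$ to $\ell$. So we search for one that leaves a small positive part. Low accuracy is enough, which keeps the number of iterations small.

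Energy can now persist only on inner pairs. If row $i$ has a noticeable share of its energy there, then sampling nodes $j$ in proportion to $Z_{ij}^2$ gives a small subgraph in which the cluster of $i$ is prominent. We find the cluster there and remove it.

Two difficulties remain. First, a few rows may keep too much energy. We set them aside and treat them later as a much smaller instance. Second, $Z$ depends on the edges already examined. Reserving different pairs for different rounds does not help, since the weight of a cluster might sit on pairs already used. We therefore reveal a little about *every* pair in each round.

### 2.3. Algorithm

The framework calls a clustering algorithm $\mathfrak A$ on small subgraphs. Below, $c_*\ge1$ is the universal constant of Appendix A.

**Definition 2 (Reliable Algorithm).** *An algorithm $\mathfrak A$ is reliable if the following holds for some constant $c_{\mathfrak A}\ge c_*$. Given a $(v,a)$-view on $s\le n$ nodes and a number*

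$$k\ \ge\ \kappa(s,v,a):=c_{\mathfrak A}\big(\sqrt{vs}+(v+a)\log n\big),$$

*it returns exactly the clusters of that instance with at least $k$ nodes, with probability at least $1-n^{-10}$, in time polynomial in $s$, $a$ and $\log n$.*

Let $c_1,c_2$ be constants that are sufficiently large in terms of $c_{\mathfrak A}$, and set

$$L=\lceil\log_2n\rceil,\qquad Q=2L^2+1,\qquad b=\lceil c_1L^2/\gamma^2\rceil .$$

**Generating views.** Let $\bar p=(p+q)/2$ and $\varepsilon=1/(Q+1)$. For each pair $i\le j$ we draw bits $\xi^0_{ij},\dots,\xi^Q_{ij}$, independently given $A$:

- $\xi^0_{ij}$ copies $A_{ij}$ with probability $1/2$, and is otherwise $\mathrm{Bernoulli}(\bar p)$;
- for $u\ge1$, $\xi^u_{ij}$ copies $A_{ij}$ with probability $\varepsilon$, and is otherwise a fair coin.

For $u\ge1$, let $\rho$ be the likelihood ratio of the observed $\xi^0_{ij},\dots,\xi^{u-1}_{ij}$ under $A_{ij}=1$ against $A_{ij}=0$. Define

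$$\psi^u_{ij}(x)=\frac{1-\varepsilon}{2}+\frac{\varepsilon\rho x}{\rho x+1-x},\qquad Y^0_{ij}=\frac{2\xi^0_{ij}-q-\bar p}{\gamma},\qquad Y^u_{ij}=\frac{\xi^u_{ij}-\psi^u_{ij}(q)}{\psi^u_{ij}(p)-\psi^u_{ij}(q)} .$$

The *next view* is the first unused matrix among $Y^1,\dots,Y^Q$. To *expand* a set $R$ with a view $Y$ is to form the set $\{i:\sum_{j\in R}Y_{ij}\ge|R|/2\}$. The map $\mathrm{clip}_\lambda$ truncates the eigenvalues of a symmetric matrix to $[-\lambda,\lambda]$.

**Algorithm 1: Adaptive Graph Clustering**

**Input:** $A$, $p$, $q$, a size $K\le n$ and a reliable algorithm $\mathfrak A$.

1. Put each node into $V$ independently with probability $\pi=\min\{1,\ c_2\beta(n/K^2+\log n/K)\}$. Let $N=|V|$.
2. If $N\le b^{51}$, let $\mathcal R$ be the output of $\mathfrak A$ on $\bar A$ restricted to $V$, with $k=\kappa(N,\beta,1/\gamma)$, and go to step 5.
3. Generate the views on $V$. Set $\mathcal R=\emptyset$ and $U=V$. While $|U|>b^{51}$, replace $U$ by the output of Algorithm 2 on $U$.
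4. Take the next view and run $\mathfrak A$ on its restriction to $U$, with $k=\kappa(|U|,b^2,b)$. Expand the returned sets in $V$ with this view and add them to $\mathcal R$.
5. From each set in $\mathcal R$ of size at least $\pi K/2$, take the $k_1=\lceil3c_*\beta\log n\rceil$ lowest-numbered nodes and expand them in $[n]$ with $\bar A$. Return the resulting sets of size at least $K$.

**Algorithm 2: Sieve a Node Set**

**Input:** $U\subseteq V$ with $|U|>b^{51}$.

Use the parameters

$$(D_0,\delta_0,w_0)=(|U|,\ b^{-24},\ b^{51}),\qquad (D_t,\delta_t,w_t)=(|U|\,b^{-17-t},\ b^{-7},\ b^{17})\quad(t\ge1).$$

Start with $W=U$, $U'=\emptyset$ and $Z=J$. The matrices $Z,M,H$ are always restricted to the current $W\times W$. For $t=0,\dots,L-1$:

1. **Divide.** For each $i\in W$, form $R_i$ by including each $j\in W$ independently with probability $w_tZ_{ij}^2/D_t$.
2. **Conquer.** Take the next view. In parallel, run $\mathfrak A$ with $k=\delta_tw_t/2$ on its restriction to each $R_i$ of size at most $2w_t$. Expand the returned sets in $V$ with this view, add them to $\mathcal R$, and delete their nodes from $W$.
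3. **Reweight.** In round $0$ of the first call, let $Y=Y^0$ and $v=4\beta$. In all other rounds, let $Y$ be the next view and $v=b^2$. Set $M=Z\circ Y$ and $\lambda=2c_*\sqrt{vD_t}$. Starting from $H=0$, repeat $H\leftarrow\mathrm{clip}_\lambda(\max(H,M))$ exactly $1/\delta_t$ times. Set $Z\leftarrow(M-H)_+$.
4. **Trim.** Move from $W$ to $U'$ every node whose row of $Z$ has energy above $D_{t+1}$. Then replace all entries of $Z$ above $\sqrt{D_{t+1}/w_{t+1}}$ by zero.

Return $U'$.

In step 3, the final $H$ may be replaced by any symmetric matrix within Frobenius distance $\delta_t\sqrt{D_t}$ of it. The proofs allow for this error.

Several ingredients are borrowed. Clustering a uniform sample and extending by a vote, as in steps 1 and 5 of Algorithm 1, follows Rahmani et al. (2018). The noisy bits are randomized response (Warner, 1965). Conditioning on them is the idea of data fission (Leiner et al., 2025; see Wang & Wang, 2026, for networks), and adding noise in order to reuse data goes back to Dwork et al. (2015). Spectral thresholding and the use of fresh randomness in each iteration are familiar from matrix completion (Cai et al., 2010; Gross, 2011). Our contribution is the sieve and its analysis.

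## 3. Theoretical Analysis

We first exhibit a reliable algorithm, then state the recovery guarantee, and finally bound the cost. All proofs are in the appendices.

### 3.1. Graph Clustering on Small Subgraphs

For a view $Y$ on $s$ nodes and an integer $j$, consider the convex program

$$\begin{aligned}\min_X\quad&\max\Big\{j-\langle J,X\rangle,\ -\lambda_{\min}\big(\mathcal L((Y-\tfrac12J)\circ X)\big)\Big\}\\ \text{s.t.}\quad&X\succeq0,\quad X\ge0,\quad\operatorname{tr}X=1.\end{aligned}\tag{3}$$

It is modeled on the theta function of Schrijver (1979), with a Laplacian condition in place of the requirement that $X$ vanish on non-edges.

For $j=s,s-1,\dots,\lceil k\rceil$, repeat the following while nodes remain. Solve (3) on the remaining nodes to additive accuracy $\eta=1/(100s^2)$. If the value found exceeds $\eta$, pass to the next $j$. Otherwise choose $i$ maximizing $X_{ii}$, output $\{l:X_{il}\ge X_{ii}/2\}$, and delete these nodes.

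**Theorem 1.** *This procedure is reliable, with a universal constant $c_{\mathfrak A}$.*

### 3.2. Performance Guarantee of Algorithm 1

The first lemma shows that one graph supplies all the views we need.

**Lemma 1.** *The matrix $Y^0$ is a $(4\beta,b)$-view. For $1\le u\le Q$, conditionally on $\xi^0,\dots,\xi^{u-1}$, the matrix $Y^u$ is a $(b^2,b)$-view.*

Only $Y^0$ keeps the signal strength of $A$. The weaker views suffice afterwards, because the first round reduces the row energy by a factor $b^{18}$. We call a cluster $C$ *recorded* if $C\cap V\in\mathcal R$.

**Lemma 2.** *Let $\mathfrak A$ be reliable. With probability $1-O(n^{-5})$, Algorithm 2 is called at most $L$ times, and every call satisfies the following, where $v_0$ is the value of $v$ in its round $0$.*

1. *Every set added to $\mathcal R$ equals $C\cap V$ for some cluster $C$.*
2. *$|U'|\le|U|/b^3$.*
3. *Every cluster $C$ that is still unrecorded has $|C\cap U|\le|C\cap U'|+16c_*\sqrt{v_0|U|}$.*

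Our main result follows.

**Theorem 2.** *Let $A$ follow the GSBM with known bounds $p>q$, and let $\mathfrak A$ be reliable. There is a constant $c_0$, depending only on $c_{\mathfrak A}$, such that if*

$$\frac{p-q}{\sqrt{p(1-q)}}\ \ge\ c_0\max\Big\{\frac{\sqrt n}{K},\ \sqrt{\frac{\log n}{K}}\Big\},\tag{4}$$

*then with probability $1-O(n^{-5})$ Algorithm 1 returns exactly the clusters of size at least $K$. No assumption is made on the other clusters or on the number of outliers.*

**Remark.** For large $n$, condition (1) implies (4). The least size allowed by the first term is smaller by a factor of order $\sqrt{m\log n}$. Yang & Xu cluster their subgraphs in a single pass, whereas we use several rounds. Their general theorem also accepts inefficient subroutines such as exhaustive search, so our comparison is with its polynomial-time instances. The GSBM contains the planted clique model. Under the planted clique conjecture, no polynomial-time algorithm can therefore replace $\sqrt n$ in (4) by $n^{1/2-\epsilon}$.

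Small clusters can be reached by combining Theorem 2 with the peeling idea of Ailon et al. (2013). For a cluster $C$, let $n_C$ be the number of nodes, outliers included, that lie in clusters of size less than $2|C|$.

**Corollary 1.** *In the GSBM with known $p>q$, suppose that every cluster $C$ with $|C|\ge K$ satisfies $|C|\ge c\max\{\sqrt{\beta n_C},\ \beta\log n\}$, where $c$ is a large universal constant. Then $O(\log n)$ runs of Algorithm 1 recover all these clusters with probability $1-O(n^{-4})$.*

**Remark.** With $r$ clusters and no outliers we have $n_C\le2r|C|$, so a minimum size of order $\beta(r+\log n)$ suffices. For constant $p,q,r$ this is $O(\log n)$. Corollary 2 of Yang & Xu needs size $\Omega(\log^3n)$ and a gap between the large and small sizes.

### 3.3. Complexity

We count real arithmetic operations, comparisons, coin flips and accesses to entries of $A$ at unit cost. *Depth* means parallel running time.

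**Theorem 3.** *Under the assumptions of Theorem 2, with probability $1-O(n^{-5})$, Algorithm 1 has depth $b^{O(1)}$ and total work*

$$\Big(\big(n/K\big)^{2\omega}+n^2/K\Big)\,b^{O(1)},\qquad\text{where } b=O\big(\log^2n/(p-q)^2\big).$$

*It applies $\mathfrak A$ only to subgraphs with at most $2b^{51}$ nodes.*

**Corollary 2.** *Fix known constants $p>q$. There is a constant $c=c(p,q)$ such that, for $K\ge c\sqrt n$, all clusters of size at least $K$ in the GSBM can be recovered with probability $1-O(n^{-5})$ in polylogarithmic depth and with $\tilde O(n^\omega)$ work. On $B$ cores the time is $\tilde O(n^\omega/B+1)$. If also $K\ge n^{1-1/\omega}$, for instance if $K\ge n^{0.58}$, the work is $\tilde O(n^2)$.*

**Remark.** For any $m$, a matrix product splits into products of blocks of order at most $\lceil n/m\rceil$, which separate machines can handle. The choice of $m$ affects only how the computation is scheduled, and has no effect on (4).

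## Appendix A. Standard Facts and Proof of Lemma 1

For a universal constant $c_*\ge1$ the following hold.

**(F1)** Let $E$ be symmetric of order at most $n$, with independent centered entries on and above the diagonal. Suppose the entries are bounded by $a$ and the variances in each row sum to at most $\sigma^2$. Then $\|E\|\le c_*(\sigma+a\sqrt{\log n})$ with probability at least $1-n^{-20}$ (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13).

**(F2)** Take at least $c_*(v+a)\log n$ independent centered variables, each bounded by $a$ and of variance at most $v$. Their average has absolute value at most $1/20$ with probability at least $1-n^{-20}$ (Bernstein's inequality).

**(F3)** A sum of independent indicators is at least $\mu/2$ if its mean is at least $\mu$, and at most $2\mu$ if its mean is at most $\mu$. Each statement fails with probability at most $e^{-\mu/8}$ (Chernoff's bound).

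Let $R$ be a fixed subset of a cluster $C$. The average of $Y_{ij}-E_{ij}$ over $j\in R$ is at least $1$ for $i\in C$ and at most $0$ for $i\notin C$. So (F2) gives:

**(F4)** If $|R|\ge c_*(v+a)\log n$, expanding $R$ with a $(v,a)$-view gives exactly the nodes of $C$ on which the view is defined, with probability at least $1-n^{-19}$.

**Proof of Lemma 1.** The bits $\xi^0_{ij}$ are independent. Their means are at least $p'=(p+\bar p)/2$ on inner pairs and at most $q'=(q+\bar p)/2$ on cross pairs. We have $p'-q'=\gamma/2$ and $p'(1-q')\le p(1-q)$. The coupling of Section 2.1 shows that $Y^0=(\xi^0-q'J)/(p'-q')$ is a $(4\beta,2/\gamma)$-view, and $2/\gamma\le b$.

Now fix $u\ge1$ and a pair, and write $\psi=\psi^u_{ij}$. The first bit contributes a factor $(1+\bar p)/\bar p$ or $(1-\bar p)/(2-\bar p)$ to $\rho$. Both lie in $[\gamma/4,4/\gamma]$, since $\gamma/2\le\bar p\le1-\gamma/2$. Each later bit contributes $(1+2/Q)^{\pm1}$. Hence $\min(\rho,1/\rho)\ge\gamma/(4e^2)\ge\gamma/30$, and

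$$\psi(p)-\psi(q)=\frac{\varepsilon\rho\gamma}{(\rho p+1-p)(\rho q+1-q)}\ \ge\ \varepsilon\gamma\min(\rho,1/\rho)\ \ge\ \frac{\varepsilon\gamma^2}{30}\ \ge\ \frac1b .$$

The tuples $(A_{ij},\xi^0_{ij},\dots,\xi^Q_{ij})$ are independent across pairs. So, given $\xi^0,\dots,\xi^{u-1}$, the bits $\xi^u_{ij}$ are independent, and by Bayes' rule they have means $\psi^u_{ij}(P_{ij})$. Since $\psi$ is increasing, the conditional mean of $Y^u_{ij}$ is at least $1$ on inner pairs and at most $0$ on cross pairs. Let $Y^*+\Delta$ be this conditional mean and let $E$ be the remainder. The display gives $|Y^u_{ij}|\le b$ and $|E_{ij}|\le b$. ∎

## Appendix B. Proof of Theorem 1

Let $E^\circ$ be $E$ with its inner entries set to zero. Take $c_{\mathfrak A}$ large. By (F1) and (F2), with probability at least $1-n^{-10}$,

$$\|E\|,\ \|E^\circ\|\le\frac k{20},\qquad\Big|\sum_{l\in C}E_{il}\Big|\le\frac{|C|}{20}\quad\text{for all $i$ and all clusters $C$ with }|C|\ge\frac k2.\tag{5}$$

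These bounds persist when whole clusters are deleted. Suppose that the remaining nodes form a union of clusters of size at most $j$, where $j\ge k$. Correctness follows by induction from the next two claims.

*Claim 1. If a cluster $C$ of size $j$ remains, the optimum of (3) is at most $0$.*

Take $X=\mathbf 1_C\mathbf 1_C^\top/j$, so that $\langle J,X\rangle=j$. On $C\times C$ we have $Y-\frac12J=\frac12J+\Delta+E$ with $\Delta\ge0$, and so $\mathcal L(\Delta)\succeq0$ there. The Laplacian of this block annihilates $\mathbf 1_C$. By (5), on the orthogonal complement of $\mathbf 1_C$ it is at least $j/2-j/20-j/20>0$.

*Claim 2. If a feasible $X$ has value at most $\eta$, the output set is a cluster of size $j$.*

Let $\zeta$ be the sum of the cross entries of $X$. For a cluster $C$, put $\tau_C=\sum_{i\in C}X_{ii}$ and $\mu_C=\mathbf 1_C^\top X\mathbf 1_C$. Since $X\succeq0$, we have $\mu_C\le|C|\tau_C$. From $\langle J,X\rangle\ge j-\eta$ and $\operatorname{tr}X=1$ we get

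$$\sum_C(j\tau_C-\mu_C)\le\zeta+\eta,\tag{6}$$

and every term of the sum is nonnegative.

Let $\Pi=\sum_{|C|\ge j/2}\mathbf 1_C\mathbf 1_C^\top/|C|$ and $\Pi^\perp=I-\Pi$. A cluster with $|C|\ge j/2$ contributes $\tau_C-\mu_C/|C|\le\tau_C-\mu_C/j$ to $\operatorname{tr}(\Pi^\perp X\Pi^\perp)$. A smaller cluster contributes $\tau_C\le2(\tau_C-\mu_C/j)$. By (6), this trace is at most $2(\zeta+\eta)/j$.

The matrix $E^\circ-\Pi^\perp E^\circ\Pi^\perp=\Pi E^\circ+E^\circ\Pi-\Pi E^\circ\Pi$ vanishes on inner pairs. By (5), its entries are at most $3/20$ in absolute value. Using $X\succeq0$ and $X\ge0$, we obtain

$$\langle E^\circ,X\rangle\ \le\ \frac j{20}\cdot\frac{2(\zeta+\eta)}j+\frac{3\zeta}{20}\ =\ \frac\zeta4+\frac\eta{10}.$$

Next, test $\mathcal L((Y-\frac12J)\circ X)\succeq-\eta I$ on each $\mathbf 1_C$ and sum over $C$:

$$-\eta s\ \le\sum_{(i,l)\text{ cross}}\big(Y_{il}-\tfrac12\big)X_{il}\ \le\ -\frac\zeta2+\langle E^\circ,X\rangle .$$

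Thus $\zeta\le5\eta s=0.05/s$, and the sum in (6) is at most $0.06/s$.

The chosen node $i$ has $X_{ii}\ge1/s$. Its cluster $C$ has size $j$, since otherwise its term in (6) would be at least $\tau_C\ge1/s$. Write $X$ as the Gram matrix of vectors $x_l$. Then $j\tau_C-\mu_C$ is the sum of $\|x_l-x_{l'}\|^2$ over unordered pairs in $C$. For $l\in C$ this gives $\|x_i-x_l\|^2\le0.06X_{ii}$, so $X_{il}\ge(1-\sqrt{0.06})X_{ii}>X_{ii}/2$. For $l\notin C$ we have $X_{il}\le\zeta<X_{ii}/2$. This proves Claim 2.

At most $2s$ programs are solved. Each minimizes a convex function, with Lipschitz constant polynomial in $s$ and $a$, over an explicit compact convex set with nonempty relative interior. The ellipsoid method reaches accuracy $\eta$ in polynomial time (Grötschel et al., 1988). ∎

## Appendix C. Proof of Lemma 2

By construction, at the start of round $t$ the matrix $Z$ is symmetric and nonnegative, and

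$$\sum_jZ_{ij}^2\le D_t,\qquad Z_{ij}^2\le D_t/w_t\qquad(i,j\in W).\tag{7}$$

For $t=0$ this uses $|U|>b^{51}$. In particular, the sampling probabilities in step 1 are at most one. The *inner energy* of a row is the part of its energy that lies on inner pairs.

**The good event.** We require the following in every round of the first $L$ calls. These calls use at most $2L^2$ views.

- **(a)** Every $R_i$ has at most $2w_t$ nodes. If row $i$ has inner energy at least $\delta_tD_t$, then $R_i$ contains at least $\delta_tw_t/2$ nodes of the cluster of $i$.
- **(b)** Every run of $\mathfrak A$ returns exactly the sets $C\cap R_i$ of size at least $\delta_tw_t/2$, and each of them expands to $C\cap V$.
- **(c)** In step 3, $G=Z\circ E$ satisfies $\|G\|\le\lambda$, where $E$ is the noise part of $Y$.

Property (a) follows from (7) and (F3), since $\delta_tw_t\ge b^{10}$.

Everything computed before $Y^u$ is taken depends only on $\xi^0,\dots,\xi^{u-1}$ and on independent coins. Given this history, $Y^u$ is a $(b^2,b)$-view by Lemma 1, while the sets $R_i$ and the matrix $Z$ to which it is applied are fixed.

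For (b), we check that $\delta_tw_t/2\ge\kappa(2w_t,b^2,b)$. For $t=0$ the two sides are $b^{27}/2$ and $O(b^{26.5})$. For $t\ge1$ they are $b^{10}/2$ and $O(b^{9.5})$. So the inequality holds when $c_1$ is large. Now apply Definition 2 to each $R_i$, and (F4) to each of the at most $n^2$ fixed sets $C\cap R_i$ of the required size.

For (c), the bounds (7) and (F1) give

$$\|G\|\le c_*\big(\sqrt{vD_t}+b\sqrt{D_t\log n/w_t}\big)\le\lambda .$$

When $Y^0$ is used we do not condition on the history. There $Z=J$, so $G$ is a principal submatrix of the noise of $Y^0$, and we apply (F1) to that whole matrix on $V$.

Each round fails with probability $O(n^{-9})$, and there are at most $L^2$ rounds. From now on assume (a)–(c). Statement 1 follows from (b).

**The energy decreases.** By (a) and (b), every row that remains after step 2 has inner energy less than $\delta_tD_t$.

Let $f(H)=\frac12\|(M-H)_+\|_F^2$. This function is convex, its gradient is $1$-Lipschitz, and $H-\nabla f(H)=\max(H,M)$. The map $\mathrm{clip}_\lambda$ is the Frobenius projection onto the ball $\{\|H\|\le\lambda\}$. So step 3 is projected gradient descent. For every $G'$ in the ball, one step $H\to H^+$ satisfies

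$$f(H^+)\le f(G')+\tfrac12\|H-G'\|_F^2-\tfrac12\|H^+-G'\|_F^2$$

(Beck & Teboulle, 2009, Lemma 2.3). Taking $G'=H$ shows that $f$ does not increase. Taking $G'=G$, which (c) permits, and summing over the $1/\delta_t$ steps gives

$$\|(M-H)_+\|_F^2\ \le\ \|(M-G)_+\|_F^2+\delta_t\|G\|_F^2 .$$

The matrix $M-G=Z\circ(Y-E)$ is nonpositive on cross pairs and at most $2bZ$ on inner pairs. The first term on the right is therefore at most $4b^2\delta_t|U|D_t$. The second is at most $b^2\delta_t|U|D_t$. After allowing for the permitted error in $H$, we have

$$\|H\|\le2\lambda,\qquad\|(M-H)_+\|_F^2\le6b^2\delta_t|U|D_t .$$

Our parameters satisfy $\delta_tD_t/D_{t+1}=b^{-6}$ for every $t$. Hence step 4 moves at most $6b^{-4}|U|$ nodes. Summing over the rounds gives $|U'|\le6Lb^{-4}|U|\le|U|/b^3$. This is statement 2, and it implies that there are at most $L$ calls.

**Clusters keep their weight.** We show that (2) holds for every $T\subseteq W$ contained in one cluster. Initially it holds with $\ell=0$, and deleting nodes from $W$ preserves it.

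On inner pairs, $M-G=Z\circ(J+\Delta)\ge Z$. So $(M-H)_+\ge Z+G-H$ on these pairs, and step 3 increases $\ell$ by at most $\|G\|+\|H\|\le3\lambda$.

In step 4, each remaining row has energy at most $D_{t+1}$. Its entries above $\sqrt{D_{t+1}/w_{t+1}}$ therefore sum to at most $\sqrt{w_{t+1}D_{t+1}}$, and $\ell$ increases by at most this amount.

At the end of the call, (2) thus holds with

$$\ell\ \le\ \sqrt{|U|}\,\Big(6c_*\sqrt{v_0}+\sum_{t\ge1}6c_*b^{1-(17+t)/2}+\sum_{t\ge1}b^{-t/2}\Big)\ \le\ 8c_*\sqrt{v_0|U|}.$$

Let $T=C\cap W$ at this time. If $T$ is nonempty, then $D_L\le1/4$, (7) and the Cauchy–Schwarz inequality give

$$\mathbf 1_T^\top Z\mathbf 1_T\le|T|\sqrt{|T|D_L}\le|T|^2/2 .$$

Together with (2), this gives $|T|\le2\ell$. By statement 1, an unrecorded cluster loses no node in step 2. Each of its nodes in $U$ therefore ends in $W$ or in $U'$, which proves statement 3. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

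**Proof of Theorem 2.** Condition on $V$, which is independent of $A$. We claim that with probability $1-O(n^{-5})$, at the start of step 5, all members of $\mathcal R$ have the form $C\cap V$ and every unrecorded cluster satisfies

$$|C\cap V|<c_3\big(\sqrt{\beta N}+\beta\log n\big),\tag{8}$$

where $c_3$ depends only on $c_{\mathfrak A}$.

If $N\le b^{51}$, this follows from Definition 2 and $1/\gamma\le2\beta$. Otherwise let $V=U_0,U_1,\dots,U_e$ be the successive values of $U$. By Lemma 2, $1\le e\le L$ and $|U_d|\le Nb^{-3d}$. One view is left for step 4. By Definition 2 and (F4), that step adds only sets $C\cap V$, and it records every cluster with at least $\kappa(|U_e|,b^2,b)$ nodes in $U_e$. Summing statement 3 of Lemma 2 over the calls, an unrecorded cluster has

$$|C\cap V|\ \le\ 16c_*\Big(\sqrt{4\beta N}+\sum_{d\ge1}b\sqrt{Nb^{-3d}}\Big)+c_{\mathfrak A}\Big(\sqrt{N/b}+2b^2\log n\Big).$$

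Since $N>b^{51}$, the right side is $O(\sqrt{\beta N})$. This proves the claim.

If $\pi<1$, then $\pi K\ge c_2\beta\log n$ and $(\pi K)^2\ge c_2\beta\pi n$. If $\pi=1$, condition (4) gives the same two inequalities, provided that $c_0^2\ge c_2$. For large $c_2$ they imply

$$\pi K/2\ \ge\ \max\big\{k_1,\ c_3(\sqrt{2\beta\pi n}+\beta\log n)\big\}.$$

By (F3), with probability $1-O(n^{-5})$ we have $N\le2\pi n$, and every cluster of size at least $K$ has at least $\pi K/2$ nodes in $V$. By (8), all these clusters are recorded, and step 5 uses them.

The $k_1$ lowest-numbered nodes of $C\cap V$ are determined by $V$ and $C$. So (F4) applies to the view $\bar A$, simultaneously for all clusters with $|C\cap V|\ge k_1$. Every expansion in step 5 is therefore a whole cluster, and the final size test keeps exactly those of size at least $K$. ∎

**Proof of Corollary 1.** The preceding proof also applies to a fixed set of $n'\le n$ nodes. We use $n'$ as the number of nodes in $\pi$ and in (4), and keep $n$ in all logarithms and failure probabilities.

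Let $x=2^jK$, for $j=\lfloor\log_2(n/K)\rfloor,\dots,0$ in decreasing order. Suppose $n'$ nodes remain. If $x\le n'$ and (4) holds for $x$ and $n'$, run Algorithm 1 on these nodes with size $x$ and delete its output. Otherwise skip this value of $x$.

We show by induction that, before step $x$, the remaining nodes are exactly those in clusters of size less than $2x$. This set is deterministic, so Theorem 2 applies to it. If some cluster $C$ has size in $[x,2x)$, then $x\le n'\le n_C$ and $x>|C|/2$. For large $c$ the step is then not skipped, and it removes exactly the clusters with sizes in this range. If there is no such cluster, nothing is removed. A union bound over the steps finishes the proof. ∎

## Appendix E. Proofs of Theorem 3 and Corollary 2

We work on the event used in the proof of Theorem 2. There $N\le2\pi n\le(n/K)^2b^{O(1)}$.

We first implement $\mathrm{clip}_\lambda$ by matrix products. With $|\cdot|$ denoting the matrix absolute value,

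$$\mathrm{clip}_\lambda(X)=\tfrac12\big(|X+\lambda I|-|X-\lambda I|\big).$$

For a symmetric $S$ scaled so that $\|S\|\le1$, run the Newton–Schulz iteration $T\leftarrow(3T-T^3)/2$ from $T=S$ (Higham, 2008). The scalar map is odd and preserves $[0,1]$. It multiplies numbers in $[0,1/2]$ by at least $11/8$. On $[1/2,1]$ it multiplies the distance to $1$ by at most $3/4$. Eigenvalues of $S$ of absolute value at most $\epsilon$ cause error at most $\epsilon$ in $ST$. Hence $\|ST-|S|\|\le\epsilon$ after $O(\log(1/\epsilon))$ steps.

All matrices in step 3 of Algorithm 2 have norm at most $(nb)^{O(1)}\sqrt{D_t}$. So $O(\log(nb))$ products evaluate one clip to Frobenius error $\delta_t^2\sqrt{D_t}$. The map $H\mapsto\mathrm{clip}_\lambda(\max(H,M))$ is nonexpansive in Frobenius norm. The errors over $1/\delta_t$ iterations therefore total at most $\delta_t\sqrt{D_t}$, as permitted.

There are at most $L^2$ rounds. Each consists of:

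- $b^{O(1)}$ products of matrices of order at most $N$;
- at most $N$ parallel runs of $\mathfrak A$, each on at most $2b^{51}$ nodes and so of cost $b^{O(1)}$;
- sampling, expansions, row sums and entrywise operations, with work $N^2b^{O(1)}$ and depth $b^{O(1)}$.

Duplicates in $\mathcal R$ are recognized by their lowest-numbered node. Generating the views and running steps 2 and 4 of Algorithm 1 fit within the same bounds. This part of the algorithm has work $N^\omega b^{O(1)}$ and depth $b^{O(1)}$.

Step 5 expands at most $N/(\pi K/2)\le4n/K$ sets in parallel, each at cost $O(nk_1)$. Step 1 costs $O(n)$. This proves Theorem 3.

For Corollary 2, take $\mathfrak A$ from Theorem 1. For constant $p>q$ we have $b=O(\log^2n)$, and (4) holds when $K\ge c\sqrt n$. The term $(n/K)^{2\omega}$ is then $O(n^\omega)$, and it is at most $n^2$ when $K\ge n^{1-1/\omega}$. Sharing the operations of each parallel step among $B$ cores gives the stated time. ∎
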